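\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\opt}{\mathsf{OPT}}

\begin{document}
\sloppy

\title{A Nearly Tight Approximation for Minimizing\\ Total Flow Time of Single-Packet Co-flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In co-flow scheduling, a switch with $m$ input ports and $m$ output ports delivers one matching of unit packets in each time slot. Total completion time can be approximated within a constant factor. Much less is known about total flow time, which charges a co-flow only for the time after its release. Even when each co-flow is a single unweighted packet, it has been open whether a polylogarithmic approximation is possible without a faster switch.

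We show that it is not, and we determine the right exponent. For $n$ unweighted single-packet co-flows, we give a deterministic $O(\min\{n^{1/3}\log^{2/3} n,\ m\log n\})$-approximation, and we prove that the ratios $n^{1/3-\delta}$ and $m^{1-\delta}$ are NP-hard to achieve for every $\delta>0$. The same bounds hold, unconditionally, for the gap between fractional and integral schedules. We also determine what extra speed buys. At speed $1+\eps$, for small fixed $\eps>0$, the best polynomial-time ratio is $\Theta(1/\eps)$ unless $\mathrm{P}=\mathrm{NP}$. This holds both for single packets and for general weighted co-flows whose packets are listed explicitly.
\end{abstract}

\section{Introduction}

Co-flows~\cite{CS12} describe the communication stages of data-parallel computations. The network is modeled as a switch with $m$ input ports and $m$ output ports. A co-flow $j$ is a set of unit packets, each with an input and an output, that become available at a release time $r_j$. The packets sent in one time slot must form a matching, and the completion time $C_j$ is the slot in which the last packet of $j$ is sent.

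Most of the theory concerns the objective $\sum_j w_jC_j$. Im and Purohit~\cite{IP17} proposed to solve a linear program, read off a tentative completion time for each co-flow, and then convert the fractional schedule into matchings that respect these times. As their paper notes, the conversion they gave is incorrect, and a lossless one cannot be expected. For completion time the loss has turned out to be a small constant factor. Iterated rounding~\cite{RS25,CFK26} gives a $2.77$-approximation, or a $3.17$-approximation with release times, while the known hardness is $2-\eps$~\cite{SS13}.

Completion time, however, says little about a switch that runs for a long time. A co-flow released at time $r$ can wait another $r$ slots while its completion time only doubles. The delay that the co-flow experiences is its \emph{flow time}, or response time, $C_j-r_j$. For this objective, the price of converting a fractional schedule into matchings has not been understood even in the most basic case, where each co-flow is one packet and there are no weights. This case is the offline problem of minimizing the average packet delay in an input-queued switch. Jahanjou, Rajaraman and Stalfa~\cite{JRS20} gave an $O(\log n)/c$-approximation for $n$ packets when every port capacity is multiplied by $1+c$, for a positive integer $c$. They asked whether a polylogarithmic approximation is possible without resource augmentation.

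\subsection{Our Result}

We answer this question in the negative, and give an algorithm that nearly matches the lower bound. Let $\opt$ be the optimal total flow time, and let $\lp\le\opt$ be the value of the time-indexed relaxation in Section~\ref{sec:lp}.

\begin{theorem}\label{thm:upper}
For $n\ge 2$ unweighted single-packet co-flows with release times, a deterministic polynomial-time algorithm finds a schedule of total flow time at most
\[
\lp+O\big(n\cdot\min\{n^{1/3}\log^{2/3}n,\ m\log n\}\big).
\]
Since $\lp\ge n$, this is an $O(\min\{n^{1/3}\log^{2/3}n,\ m\log n\})$-approximation.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every fixed $\delta>0$, it is NP-hard to approximate the total flow time of unweighted single-packet co-flows within a factor of $\max\{n^{1/3-\delta},m^{1-\delta}\}$, even when $n=O(m^3)$.
\end{theorem}

The hardness carries over to general co-flows, which contain this special case. For single packets, the configuration LP of~\cite{IP17} is the time-indexed LP. Our proofs therefore also measure, with no complexity assumption, how much any conversion of its solutions must lose.

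\begin{corollary}\label{cor:gap}
For unweighted single-packet co-flows, $\opt/\lp=O(\min\{n^{1/3}\log^{2/3}n,\ m\log n\})$. For every $\delta>0$, there are arbitrarily large instances with $\opt/\lp\ge\max\{n^{1/3-\delta},m^{1-\delta}\}$.
\end{corollary}

\medskip\noindent
\emph{Other Extensions.} The $O(n^{1/3}\log^{2/3}n)$-approximation extends to non-uniform port capacities (Section~\ref{sec:capacities}). We do not obtain a matching upper bound at unit speed for co-flows with weights or with several packets. With a slightly faster switch we do, up to a constant factor. A schedule has \emph{speed $1+\eps$} if it may send an $\eps$ fraction of additional matchings. Its cost is still compared with the unit-speed optimum.

\begin{theorem}\label{thm:speed}
For weighted co-flows whose packets are listed explicitly, and every $\eps\in(0,1]$, one can find in polynomial time a schedule of speed $1+\eps$ whose total weighted flow time is at most $(6\lceil 1/\eps\rceil+1)\,\opt$. Conversely, there is a constant $c_0>0$ such that, for every sufficiently small fixed $\eps>0$, it is NP-hard to find a schedule of speed $1+\eps$ and cost at most $(c_0/\eps)\,\opt$, even for unweighted single-packet co-flows.
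\end{theorem}

The upper bound in Theorem~\ref{thm:speed} is a short combination of known tools. The main point is that it cannot be improved by more than a constant factor.

\subsection{Our Techniques}

\paragraph{Previous Approaches.}
The algorithms of~\cite{RS25,CFK26} assign packets to blocks of time, overload each port by a constant in each block, and lengthen the blocks to compensate. These extensions add up over time. That is affordable for completion time, but for flow time it calls for extra speed.

Jahanjou et al.~\cite{JRS20}, following Bansal and Kulkarni~\cite{BK15}, instead give each packet a tentative slot so that every port is overloaded by only $O(\log n)$ in every interval. If the ports were independent machines, each could serve its packets in order with a delay of $O(\log n)$. In a switch, a packet needs two ports at the same moment, and this is where extra capacity is used in~\cite{JRS20}.

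\paragraph{Our Approach.}
We start from the same tentative slots. For each port we track its \emph{level}, which is how far it lags behind an independent machine with the same arrivals. In each slot we send a matching that favors ports of high level. A port at the record level $H$ is left out only if Hall's condition fails, and the violating set must then contain $\Omega(H/\log n)$ ports at that level. Bringing each of these ports up to level $H$ in turn required sending $\Omega(H/\log n)$ packets. Thus each new record consumes $\Omega(H^2/\log^2n)$ packets, which explains the exponent $1/3$.

For the lower bound, the natural plan is to keep all ports fully loaded and to repeat a hard gadget, so that a little idle time is lost in each repetition and the backlog grows. The obstacle is that a backlog helps the scheduler, because packets left from one repetition can fill the gaps of the next. We have to make old packets either useless or expensive, while reusing the same ports.

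To do so, we encode a directed network in the switch so that, apart from idle time, packets can only be sent along entire root-to-sink paths. In the middle of the network, copies of a three-dimensional matching gadget are overlaid so that no path between the terminals of one repetition uses an arc of another. Here we use the sphere construction behind the results of Behrend~\cite{Beh46} and of Ruzsa and Szemer\'edi~\cite{RSz78}. The terminals are reached through two subdivided binary trees, whose leaves are visited in bit-reversal order. Short branches are visited rarely and long ones often. As a result, the length of a wrong branch times the age of its packets is large at every depth, and every wrong turn is expensive.

\subsection{Other Related Work}

Qiu, Stein and Zhong~\cite{QSZ15} gave the first constant approximation for the completion time of co-flows. If all single-packet co-flows are released at time zero, our problem is minimum sum edge coloring of a bipartite multigraph. That problem is APX-hard~\cite{Marx09} and has a $\sqrt2$-approximation~\cite{GM09}. We know of no stronger earlier hardness for total flow time of single packets. Dinitz and Moseley~\cite{DM20} study flow time under matching constraints online, with resource augmentation, and maximum flow time is studied in~\cite{JRS20,PRS21}.

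Polynomial inapproximability of flow time is known for non-preemptive scheduling on one machine~\cite{KTW99}, where it comes from jobs of very different lengths. All our jobs have unit length. Matchings that favor heavily loaded ports are a classical tool in switch scheduling~\cite{MM98}; our rule weights a port by its level in place of its queue length. Goel, Kapralov and Khanna~\cite{GKK12} used Ruzsa--Szemer\'edi graphs, in a similar spirit, to show that a small stored set of edges cannot serve all later matching demands.

\section{Problem Definition and Notation}

Slots are numbered $1,2,\ldots$, and $[K]=\{1,\ldots,K\}$. There are $n$ packets. A packet $p$ has an input port, an output port and an integer release time $r_p\ge0$, and we write $p\ni v$ if $v$ is one of its two ports. A schedule gives each packet a slot $C_p>r_p$, so that the packets in each slot form a matching. We say that $p$ is \emph{released for slot $t$} if $r_p=t-1$, and that it is \emph{pending} in the slots $r_p+1,\ldots,C_p$. The cost of a schedule is
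\[
\sum_p(C_p-r_p)=\sum_t\#\{\text{packets pending in slot }t\}.
\]
In the general problem, the packets are partitioned into co-flows. The packets of co-flow $j$ share the release time $r_j$, and the cost is $\sum_jw_j(\max_{p\in j}C_p-r_j)$ for given weights $w_j\ge 0$.

A schedule of speed $1+\eps$ may send several matchings in one slot, provided that it sends at most $(1+\eps)t$ matchings in the first $t$ slots, for every $t$. The value $\opt$ always refers to schedules with one matching per slot. Some optimal schedule leaves no slot empty while a packet is pending, and hence has $C_p\le r_p+n$ for all $p$.

\section{Linear Programming}\label{sec:lp}

For each packet $p$ and each slot $t$ with $r_p<t\le r_p+n$, the variable $x_{p,t}\ge0$ is the fraction of $p$ sent in slot $t$. The relaxation is
\begin{align}
\min\ &\sum_{p,t}(t-r_p)\,x_{p,t}\nonumber\\
\text{subject to}\quad&\sum_tx_{p,t}=1&&\text{for every packet }p,\label{eq:assign}\\
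&\sum_{p\ni v}x_{p,t}\le1&&\text{for every port $v$ and slot $t$.}\label{eq:cap}
\end{align}
It has $n^2$ variables, and its value satisfies $n\le\lp\le\opt$.

\section{Rounding}

In this section we prove Theorem~\ref{thm:upper}. Section~\ref{sec:round1} finds tentative slots that are almost feasible for each port on its own. Section~\ref{sec:round2} turns them into matchings.

\subsection{Finding Tentative Completion Times}\label{sec:round1}

The next lemma is essentially due to Jahanjou et al.~\cite{JRS20}, using the method of~\cite{BK15}. We include its short proof. Let $\sigma=10(\lfloor\log_2n\rfloor+1)$.

\begin{lemma}\label{lem:tentative}
One can find in polynomial time slots $C^*_p>r_p$ with $\sum_p(C^*_p-r_p)\le\lp$ such that, for every port $v$ and every interval of $k$ slots, at most $k+\sigma$ packets $p\ni v$ have $C^*_p$ in the interval.
\end{lemma}

\begin{proof}
Start from an optimal LP solution. Call a packet \emph{open} if at least two of its variables are positive, and suppose that $n'\ge1$ packets are open. For each port, list the positive variables of its open packets in order of their slots. Cut the list into consecutive groups with sums in $[4,5)$, followed by a remainder with sum less than $4$. There are at most $2n'/4$ groups in total.

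Now minimize the objective over these variables, subject to nonnegativity, to \eqref{eq:assign}, and to keeping the sum of every group unchanged. The current solution is feasible, so the cost does not increase. A basic optimal solution has at most $n'+n'/2$ positive variables, so at most $n'/2$ packets remain open. The sum of each remainder is also unchanged, because \eqref{eq:assign} fixes the sum of the whole list. An interval of slots meets at most two groups or remainders partially. Hence the load of a port in the interval changes by at most $10$.

After at most $\lfloor\log_2n\rfloor+1$ iterations no packet is open. Let $C_p^*$ be the slot with $x_{p,t}=1$.
\end{proof}

\subsection{Finding a Feasible Integral Schedule}\label{sec:round2}

We say that packet $p$ \emph{arrives} in slot $C^*_p$. It is \emph{waiting} from that slot up to and including the slot in which we send it. Let $A_v(t)$ be the number of packets of port $v$ that arrive in slot $t$, and let $Q_v(t)$ be the number that have arrived but are unsent after slot $t$. If $v$ could work independently of the other ports, its queue length would be
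\[
\beta_v(0)=0,\qquad\beta_v(t)=\max\{0,\ \beta_v(t-1)+A_v(t)-1\}.
\]
Unrolling the recursion and applying Lemma~\ref{lem:tentative} gives $\beta_v(t)\le\sigma$. By induction, $Q_v(t)\ge\beta_v(t)$. The \emph{level} of $v$ after slot $t$ is
\[
\ell_v(t)=Q_v(t)-\beta_v(t)\ge0 .
\]
Since $\beta_v(t-1)+A_v(t)-\beta_v(t)\in\{0,1\}$, we have two properties.
\begin{enumerate}
\item[(L1)] A level rises by at most one in a slot, and only if the port sends or receives nothing in that slot.
\item[(L2)] The number of packets waiting at $v$ in slot $t$ is between $\ell_v(t-1)$ and $\ell_v(t-1)+\sigma+1$.
\end{enumerate}

\paragraph{The Algorithm.} In slot $t$, give each port $v$ the weight $\ell_v(t-1)+1$. Send a matching of waiting packets that maximizes the total weight of the ports it covers.

\medskip
All weights are positive, so the matching is maximal. Slots in which nothing is waiting can be skipped, and so the algorithm computes at most $n$ matchings.

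\begin{lemma}\label{lem:hall}
Consider a slot before which all levels are at most $H$, and let $M$ be the matching sent in it. Fix one side of the switch and an integer $0\le h\le H$. Let $U$ be the set of ports on this side whose level before the slot is at least $h$. If $M$ leaves exactly $j$ ports of $U$ uncovered, then
\[
\min\{|M|,|U|\}\ \ge\ \frac{hj}{H-h+\sigma+1}.
\]
\end{lemma}

\begin{proof}
In the graph of waiting packets, let $S$ be the set of ports on the chosen side that can be reached by $M$-alternating paths from the $j$ uncovered ports of $U$. Let $\Gamma$ be the set of neighbors of $S$. Every port of $\Gamma$ is covered, since an augmenting path would increase the weight. Its partner in $M$ lies in $S$. Therefore $|S|=|\Gamma|+j$ and $|\Gamma|\le|M|$. Moreover $S\subseteq U$. Otherwise, switching along an alternating path would cover a port of $U$ in place of a lighter port.

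Every packet waiting at $S$ has its other end in $\Gamma$. By (L2),
\[
h(|\Gamma|+j)\le(H+\sigma+1)|\Gamma| .
\]
Thus $|\Gamma|\ge hj/(H-h+\sigma+1)$, and both $|M|$ and $|U|$ are at least $|\Gamma|$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\kappa=\sigma+2$. The largest level $H^*$ that ever occurs satisfies
\[
H^*\le\min\{\kappa m+1,\ (3\kappa^2n)^{1/3}+2\}.
\]
\end{lemma}

\begin{proof}
For $1\le H\le H^*$, let $t_H$ be the first slot after which some port has level $H$. By (L1), $t_1<t_2<\cdots$. Fix $1\le H<H^*$. Before slot $t_{H+1}$ all levels are at most $H$, and in that slot a port of level $H$ is uncovered. Lemma~\ref{lem:hall} with $h=H$ gives a set $W$ of at least $H/\kappa$ ports, all on one side, that have level $H$ before this slot. In particular $H\le\kappa m$, which proves the first bound.

For each port of $W$, choose a slot in which its level rose from $H-1$ to $H$, within the period $[t_H,t_{H+1})$. Suppose that a slot is chosen for $j'$ ports. These ports are uncovered in that slot, and all levels before it are at most $H$. By Lemma~\ref{lem:hall} with $h=H-1$, at least $(H-1)j'/\kappa$ packets are sent in the slot. Summing over the period, at least $H(H-1)/\kappa^2$ packets are sent in it. The periods are disjoint, so
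\[
n\ \ge\ \sum_{H=1}^{H^*-1}\frac{H(H-1)}{\kappa^2}\ =\ \frac{H^*(H^*-1)(H^*-2)}{3\kappa^2}.
\]
This proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M_t$ be the matching sent in slot $t$. It is maximal, so every waiting packet has a port covered by $M_t$. By (L2), at most $2|M_t|(H^*+\sigma+1)$ packets are waiting in slot $t$. Since $\sum_t|M_t|=n$,
\[
\sum_p(C_p-r_p)=\sum_p(C_p^*-r_p)+\sum_p(C_p-C^*_p)\le\lp+2n(H^*+\sigma+1).
\]
Now apply Lemma~\ref{lem:level} with $\sigma=O(\log n)$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

In this section we prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:gap}. We first show that a cheap schedule on a fully loaded switch must route many paths. We then describe a hard routing problem and combine many copies of it.

\subsection{From Networks to Switches}

A \emph{network} is a directed acyclic graph with designated \emph{roots}, which have no incoming arcs, and designated \emph{sinks}, which have no outgoing arcs. All other vertices are \emph{interior}. The associated switch has one input and one output for each vertex, so $m$ is the number of vertices. A packet \emph{on the arc} $(u,v)$ goes from input $u$ to output $v$. A \emph{loop} at an interior vertex $v$ is a packet from input $v$ to output $v$.

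Let $T$ be an even integer. An instance consisting of such packets is \emph{saturated} if every packet on an arc has release time less than $T/2$ and, for every interior vertex $v$ and every integer $t\in(T/2,T]$, exactly $t$ packets with input $v$ have release time less than $t$. A \emph{route} of a schedule is a set of packets that form a root-to-sink path and are all sent in the same matching, in one of the first $T$ slots. Distinct routes share no packet.

\begin{lemma}\label{lem:routes}
Suppose that a saturated instance has $N$ packets on arcs leaving roots. For $\eps\ge0$, every schedule of speed $1+\eps$ and cost $F$ has at least $N-2F/T-\eps Tm$ routes.
\end{lemma}

\begin{proof}
Choose a slot $t\in(T/2,T]$ in which at most $2F/T$ packets are pending. Let $b_v$ be the number of packets with input $v$ and release time less than $t$ that are unsent after slot $t$. Then $\sum_vb_v\le2F/T$. An interior input $v$ sends $t-b_v$ packets in the first $t$ slots. It is therefore idle in at most $b_v+\eps t$ of the matchings sent in those slots.

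Take a packet that leaves a root in one of these matchings, and follow the packets of the same matching from there. When we reach an interior vertex $v$, its output is occupied, so the matching contains no loop at $v$. Either the path continues along an arc, or input $v$ is idle. Paths in the same matching are vertex-disjoint. Hence at most $\sum_{v\text{ interior}}(b_v+\eps t)$ of the paths fail to reach a sink. At most $\sum_{v\text{ root}}b_v$ of the $N$ packets are not sent by slot $t$. Every other one starts a route.
\end{proof}

\subsection{A Three-Phase Routing Problem}\label{sec:gadget}

An instance of three-dimensional matching consists of disjoint sets $X,Y,Z$ of size $s$ and a set of triples $\cT\subseteq X\times Y\times Z$. A \emph{packing} is a set of pairwise disjoint triples. It is \emph{perfect} if it has size $s$. We assume that every element $w$ lies in $\deg(w)$ triples, with $1\le\deg(w)\le\Delta$ for a constant $\Delta\ge2$. Deciding whether there is a perfect packing is NP-complete for $\Delta=3$~\cite{GJ79}.

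Define a graph $G$ with four layers. Layer $0$ is $X\cup Z$. Layers $1$ and $2$ contain a vertex $u_\tau$ and a vertex $v_\tau$, respectively, for each $\tau\in\cT$. Layer $3$ consists of $Y$ and a copy $z'$ of each $z\in Z$. A triple $\tau=(x,y,z)$ contributes the five arcs of the two paths
\[
x\to u_\tau\to v_\tau\to y\qquad\text{and}\qquad z\to u_\tau\to v_\tau\to z',
\]
which we call its \emph{$x$-path} and its \emph{$z$-path}. Their common arc is the \emph{middle arc} of $\tau$. In each of three phases, the vertices of layer $0$ have supplies and those of layer $3$ have demands:
\[
\begin{array}{c|cc|cc}
\text{phase}&x&z&y&z'\\\hline
0&1&0&1&0\\
1&0&\deg(z)-1&0&\deg(z)-1\\
2&\deg(x)-1&1&\deg(y)-1&1
\end{array}
\]
The total supplies of the phases are $s$, $|\cT|-s$ and $|\cT|$, and the total demands are the same.

A \emph{routing} is a collection of paths from layer $0$ to layer $3$, each labeled with a phase, that satisfies two conditions. First, in each phase, the number of paths that start or end at a vertex is at most its supply or demand. Second, each middle arc is used at most once in phases $0$ and $1$ together.

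\begin{lemma}\label{lem:gadget}
\begin{enumerate}
\item[(a)] If there is a perfect packing, then some routing meets all supplies and demands exactly. It uses each middle arc once in phases $0$ and $1$ together and once in phase $2$, and it uses every other arc exactly once.
\item[(b)] If every packing has at most $s-g$ triples, then every routing has at most $2|\cT|-g$ paths.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a triple in the packing, use its $x$-path in phase $0$ and its $z$-path in phase $2$. For every other triple, use its $z$-path in phase $1$ and its $x$-path in phase $2$.

(b) The triples whose middle arcs are used in phase $0$ have distinct elements of $X$ and distinct elements of $Y$. Keeping one of them for each element of $Z$ that they cover gives a packing. So they miss at least $g$ elements $z$. At most $\deg(z)-1$ of the triples containing such a $z$ are used in phase $1$. Thus at least $g$ middle arcs are unused in phases $0$ and $1$, and these phases have at most $|\cT|-g$ paths. Phase $2$ has at most $|\cT|$ paths.
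\end{proof}

\subsection{The Construction}\label{sec:construction}

Fix an integer $d\ge6$ and let $K\ge d$. Set $R=\lfloor K^{d-2}/d\rfloor$, and let
\[
L=2^q\ \text{ with }\ 6R\le L<12R,\qquad P=2|\cT|R,\qquad T=LP.
\]
For $0\le i<L$, \emph{step} $i$ consists of the slots $iP+1,\ldots,(i+1)P$. For $0\le\rho<R$, \emph{round} $\rho$ consists of the steps $3\rho+\phi$ with $\phi\in\{0,1,2\}$, one for each phase. All rounds end by slot $T/2$.

\paragraph{The Core.}
Inner products of vectors in $[K]^d$ take at most $dK^2$ values. So we can choose distinct vectors $a_0,\ldots,a_{R-1}\in[K]^d$ of equal Euclidean length. For the same reason, for each $\rho$ we can choose a set $S_\rho\subseteq[K]^d$ of $R$ points on which $\langle\cdot,a_\rho\rangle$ is constant.

The \emph{core vertices} are the pairs $(w,\omega)$ with $w\in V(G)$ and $\omega\in[4K]^d$. For each round $\rho$ and each $\omega\in S_\rho$ we add a \emph{copy} of $G$, in which a vertex $w$ of layer $\lambda$ is placed at $(w,\omega+\lambda a_\rho)$. There are $R^2$ copies. The copies of one round are vertex-disjoint. All copies are arc-disjoint, because an arc of round $\rho$ changes the point by $a_\rho$.

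\begin{lemma}\label{lem:unique}
Suppose that a path in the core starts in layer $0$ of a copy of round $\rho$ and ends in layer $3$ of a copy of round $\rho$. Then all its arcs belong to a single copy of round $\rho$.
\end{lemma}

\begin{proof}
The path has three arcs, say of rounds $\rho_1,\rho_2,\rho_3$. It leads from a point $\omega$ to a point $\omega'+3a_\rho$, where $\omega,\omega'\in S_\rho$. Hence
\[
\langle a_{\rho_1}+a_{\rho_2}+a_{\rho_3},a_\rho\rangle=\langle\omega'-\omega,a_\rho\rangle+3\|a_\rho\|^2=3\|a_\rho\|^2 .
\]
The vectors have equal length, so the Cauchy--Schwarz inequality gives $\rho_1=\rho_2=\rho_3=\rho$. The copies of round $\rho$ are vertex-disjoint, so the path stays in one of them.
\end{proof}

\paragraph{The Trees.}
Take a complete binary tree of depth $q$, directed away from its root. Its nodes at depth $j$ are the residue classes modulo $2^j$, and the children of a class are its two subclasses. Replace each edge from depth $j-1$ to depth $j$ by a path of $L/2^j$ arcs, called a \emph{branch of depth $j$}. This is the \emph{entry tree}. Its leaves are $0,\ldots,L-1$, and its root is the only root of the network. The \emph{exit tree} is a second copy with all arcs reversed, and its root is the only sink. Each tree has $qL+1$ vertices.

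\paragraph{The Packets on Arcs.}
At the start of round $\rho$, release one packet on every arc of every copy of that round. At the start of step $3\rho+2$, release a second packet on each of their middle arcs.

Now consider step $i=3\rho+\phi$. At its start, release \emph{entry packets} from leaf $i$ of the entry tree to each layer-$0$ vertex of each copy of round $\rho$, as many as the supply of that vertex in phase $\phi$. In the same way, release \emph{exit packets} from the layer-$3$ vertices to leaf $i$ of the exit tree, according to the demands. The arcs of these packets are part of the network. Let $N_i\le|\cT|R=P/2$ be the number of entry packets of the step.

For each of the first $N_i$ slots of the step, release one packet on every arc of the path from the root to entry leaf $i$, and one on every arc of the path from exit leaf $i$ to the sink. The vertices of these two paths are \emph{booked} in those slots. In total, $N=2|\cT|R^2$ packets leave the root.

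\paragraph{The Loops.}
An interior vertex outside the core gets one loop released for each slot $t\le T$ in which it is not booked. For a core vertex and a round, let $D\le\Delta$ be the number of packets on arcs leaving the vertex that are released in the round. The vertex gets one loop released for each of the first $3P-D$ slots of the round. It also gets one for each slot $t\le T$ after the last round.

Each interior input thus receives exactly $3P$ packets per round, and one packet per slot afterwards. So the instance is saturated. Also $n\le mT$.

\subsection{Analysis}

\begin{lemma}\label{lem:yes}
If there is a perfect packing, then $\opt\le4\Delta mT$.
\end{lemma}

\begin{proof}
Use the routing of Lemma~\ref{lem:gadget}(a) in every copy. In step $i=3\rho+\phi$, the copies of round $\rho$ have $N_i$ paths of phase $\phi$. Send them in the first $N_i$ slots of the step, one per slot, each together with an entry packet, an exit packet and the tree packets released for that slot. This respects the release times, and it sends every packet on an arc within the round of its release.

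Loops outside the core are sent in the slots for which they are released. A core vertex lies on exactly $D$ of the paths of a round, and sends its loops in order in the remaining $3P-D$ slots. Its $j$th loop of the round is then sent between the $j$th and the $(j+D)$th slot of the round.

All packets are sent by slot $T$. In any slot, a core vertex has at most $\Delta+1$ pending loops, $\Delta$ pending packets on outgoing arcs and $\Delta$ pending entry packets addressed to it. Apart from entry packets, every other vertex is the input of at most one pending packet. So at most $(3\Delta+1)m\le4\Delta m$ packets are pending in each slot.
\end{proof}

Call a route sent in step $i$ \emph{proper} if it passes through leaf $i$ of both trees.

\begin{lemma}\label{lem:turn}
The packets of a route that is not proper have total flow time at least $T/4$.
\end{lemma}

\begin{proof}
Suppose that the route is sent in step $i$ and uses a leaf $i'\ne i$ of one of the trees. Let $j\in[q]$ be the smallest index with $i'\not\equiv i\pmod{2^j}$. Then $i'\equiv i-2^{j-1}\pmod{2^j}$. The branch of depth $j$ above leaf $i'$ receives packets only in the first halves of steps congruent to $i'$ modulo $2^j$. Among the steps up to $i$, none of these is later than $i-2^{j-1}$. So each of the $L/2^j$ packets of the route on this branch has flow time at least $(2^{j-1}-\frac12)P\ge2^{j-2}P$. Their total is at least $LP/4$.
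\end{proof}

\begin{lemma}\label{lem:no}
If there is no perfect packing, then $\opt\ge R^2T/6$.
\end{lemma}

\begin{proof}
Consider a schedule of cost $F$. A proper route is sent in some step $3\rho+\phi$, since the leaves of the later steps have no entry packets. It uses an entry packet and an exit packet of that step. By Lemma~\ref{lem:unique}, it crosses the core inside one copy of round $\rho$.

Fix a copy, and label each proper route that crosses it with the phase of its step. The entry and exit packets enforce the supplies and demands. Before phase $2$, only one packet has been released on each middle arc of the copy. So these routes form a routing of $G$, and by Lemma~\ref{lem:gadget}(b) there are at most $2|\cT|-1$ of them. Altogether there are at most $N-R^2$ proper routes.

By Lemma~\ref{lem:turn}, there are at most $4F/T$ other routes. Lemma~\ref{lem:routes} with $\eps=0$ now gives $N-2F/T\le N-R^2+4F/T$, that is, $F\ge R^2T/6$.
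\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Delta=3$ and $K=s$; we may assume that $s$ is large. For fixed $d$, the construction takes polynomial time, and
\[
R=\Theta(s^{d-2}),\qquad m=\Theta(s^{d+1}),\qquad T=\Theta(s^{2d-3}),\qquad n\le mT=O(s^{3d-2}).
\]
In particular $n=O(m^3)$. The bounds of Lemmas~\ref{lem:yes} and~\ref{lem:no} differ by the factor $R^2/(24\Delta m)=\Omega(s^{d-5})$. Choose $d$ so large that $\frac{d-5}{3d-2}>\frac13-\delta$ and $\frac{d-5}{d+1}>1-\delta$. For large $s$, this factor exceeds both $n^{1/3-\delta}$ and $m^{1-\delta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let $X,Y,Z$ be copies of $\{0,1\}$, and let $\cT$ consist of the four triples with even sum. Here $\Delta=2$. Any two triples intersect, so $\opt\ge R^2T/6$ by Lemma~\ref{lem:no}.

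On the other hand, give weight $1/2$ to every $x$-path in phase $0$, to every $z$-path in phase $1$, and to both paths of every triple in phase $2$. This fractional routing has all the properties in Lemma~\ref{lem:gadget}(a). Follow the proof of Lemma~\ref{lem:yes}, sending two half-paths in each booked slot and filling the remaining capacity of each core vertex with its loops. The same count bounds the pending mass in each slot, so $\lp\le4\Delta mT$.

As $K$ grows, $m=\Theta(K^d)$, $n=O(K^{3d-4})$ and $\opt/\lp=\Omega(K^{d-4})$. It remains to take $d$ large.
\end{proof}

\section{Scheduling with Extra Speed}\label{sec:speed}

In this section we prove Theorem~\ref{thm:speed}.

\subsection{Rounding}

We use the following case of a theorem of Cherniavskii et al.~\cite[Theorem 4]{CFK26}, which sharpens a rounding lemma of Rohwedder and Schnaars~\cite{RS25}.

\begin{theorem}[\cite{CFK26}]\label{thm:blocks}
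Suppose that each edge of a bipartite multigraph is fractionally assigned to a set of allowed blocks, so that every vertex has load at most an integer $c$ in every block. Then one can assign, in polynomial time, each edge to a single allowed block so that all these loads are at most $c+1$.
\end{theorem}

Minimize $\sum_jw_jF_j$ subject to \eqref{eq:assign}, \eqref{eq:cap} and $F_j\ge\sum_t(t-r_j)x_{p,t}$ for every packet $p$ of every co-flow $j$. The optimum is at most $\opt$, and every $F_j$ is at least $1$.

Let $B=2\lceil1/\eps\rceil$, and cut time into blocks of $B$ slots. For each packet of co-flow $j$, discard the mass in slots later than $r_j+(B+1)F_j$. By Markov's inequality, this is at most a $1/(B+1)$ fraction. Rescale the rest to total mass one. Each port now has load at most $B+1$ in each block. By Theorem~\ref{thm:blocks}, we can assign each packet to a block in which it has positive mass, with loads at most $B+2$. By K\H{o}nig's edge coloring theorem, the packets of a block split into $B+2$ matchings.

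Send these matchings during the next block, using two matchings in each slot divisible by $\lceil1/\eps\rceil$ and one in every other slot. This schedule has speed $1+\eps$ and respects the release times. The flow time of $j$ is at most $(B+1)F_j+2B\le(3B+1)F_j$, which proves the upper bound.

\subsection{Hardness}

For fixed $\eps$, a constant fraction of the paths has to be lost in each round. We therefore start from a gap version of three-dimensional matching.

\begin{theorem}[Petrank~\cite{Pet94}]\label{thm:petrank}
There are constants $\Delta$ and $\gamma>0$ such that, for instances with at most $\Delta$ triples per element, it is NP-hard to distinguish those that have a perfect packing from those in which every packing has at most $(1-\gamma)s$ triples.
\end{theorem}

Let $k$ be a constant, chosen below, and assume $s\ge k$. We use $k$ rounds of three steps each, with step length $P=2\Delta k$, and we set $T=6kP=12\Delta k^2$. The steps are now short, so many routes must be sent in parallel. We replace the two trees by many separate paths.

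\paragraph{The Gadget.}
Split layer $0$ of $G$ into $\lceil2s/k\rceil$ groups of at most $k$ vertices, and do the same for layer $3$. In each phase, the total supply or demand of a group is at most $\Delta k$. We make it exactly $\Delta k$ by adding \emph{padding paths}. Each is a new path through the four layers, disjoint from everything else, with unit supply and demand in one phase only. Its ends are added to groups that are short in that phase. This is possible because both layers have the same number of groups and the same total in each phase.

At most $9\Delta s$ padding paths are needed. If there is a perfect packing, we extend the routing of Lemma~\ref{lem:gadget}(a) by using each padding path once. In the other case of Theorem~\ref{thm:petrank}, every routing still falls short of the total supply by at least $\gamma s$.

\paragraph{The Network.}
The points are now the vectors $\omega\in\{0,\ldots,5\}^k$, with one coordinate for each round, and $e_\rho$ is the unit vector of round $\rho$. At each point we place one core vertex for each vertex of the padded gadget. We also place an \emph{entry hub} for each phase and each group of layer $0$, and an \emph{exit hub} for each phase and each group of layer $3$. Each entry hub is the end of a private \emph{feeder} path of $k$ arcs from its own root. Each exit hub is the start of a private feeder path of $k$ arcs to its own sink. Thus $m\le c\,s\,6^k$ for a constant $c$ that depends only on $\Delta$.

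For each round $\rho$ and each point $\omega$ with $\omega_\rho=0$ there is a copy of the gadget. It uses the entry hubs at $\omega$, has its layer $\lambda$ at $\omega+(\lambda+1)e_\rho$, and uses the exit hubs at $\omega+5e_\rho$. There are $k6^{k-1}$ copies. As before, they are arc-disjoint, and those of one round are vertex-disjoint.

\paragraph{The Packets.}
Packets on the arcs of the copies are released as in Section~\ref{sec:construction}, with a single packet on each arc of a padding path. In step $3\rho+\phi$, the phase-$\phi$ hubs of the copies of round $\rho$ are \emph{active}. At the start of the step, we release entry or exit packets between each active hub and its group in its copy, according to the supplies or demands of phase $\phi$. For each of the first $\Delta k=P/2$ slots of the step, we release one packet on every arc of the feeder of every active hub, and the vertices of that feeder are booked. Loops follow the same rule as before, and so the instance is saturated.

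\paragraph{If There Is a Perfect Packing.}
In one copy and one phase, the paths of the routing define a $\Delta k$-regular bipartite multigraph between the entry hubs and the exit hubs. Split it into $\Delta k$ perfect matchings. Two paths of the same phase can meet only at an end vertex, in which case they share a hub. So the paths of each perfect matching are vertex-disjoint. Send these sets of paths, with their entry, exit and feeder packets, in the first $\Delta k$ slots of the step. The rest of the proof of Lemma~\ref{lem:yes} is unchanged, and gives $\opt\le4\Delta mT$.

\paragraph{If Every Packing Has at Most $(1-\gamma)s$ Triples.}
Consider a schedule of speed $1+\eps$ and cost $F$. Call a route proper if both its hubs are active in the step in which it is sent. Any other route contains $k$ feeder packets that were released in the first halves of earlier steps. Their total flow time is at least $kP/2=T/12$, so there are at most $12F/T$ such routes.

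A proper route in round $\rho$ leads from a hub with $\omega_\rho=0$ to a hub with $\omega_\rho=5$ in five arcs, each of which adds a unit vector to the point. All five arcs must add $e_\rho$, so they belong to one copy of round $\rho$. As in Lemma~\ref{lem:no}, the proper routes through a copy form a routing. Hence there are at most $N-\gamma sk6^{k-1}$ proper routes, where $N$ is the number of packets leaving roots. Lemma~\ref{lem:routes} gives
\[
\frac{14F}{T}\ \ge\ \gamma sk6^{k-1}-\eps Tm\ \ge\ \Big(\frac{\gamma}{6c}-12\Delta\eps k\Big)km .
\]
Choose $k=\lfloor\gamma/(144c\Delta\eps)\rfloor$, which is $\Theta(1/\eps)$ for small $\eps$. Then $F\ge\gamma kmT/(168c)$.

The two cases differ by a factor of $\gamma k/(672c\Delta)=\Omega(1/\eps)$, and the construction takes polynomial time for fixed $\eps$. This completes the proof of Theorem~\ref{thm:speed}.\qed

\section{Extensions to Non-Uniform Capacity Constraints}\label{sec:capacities}

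Return to unweighted single packets, and suppose that port $v$ can handle $c_v$ packets per slot, where $c_v$ is a positive integer. We may assume $c_v\le n$. Replace the right-hand side of \eqref{eq:cap} by $c_v$. The proof of Lemma~\ref{lem:tentative} then gives tentative slots such that at most $c_vk+\sigma$ packets of $v$ fall in any interval of $k$ slots.

Split each port $v$ into $c_v$ ports of unit capacity. Sort the packets of $v$ by tentative slot, and deal them cyclically to the new ports. The packets of an interval are consecutive in this order, so each new port receives at most $\lceil(c_vk+\sigma)/c_v\rceil\le k+\sigma$ of them. Section~\ref{sec:round2} therefore applies to the split switch, and its schedule is feasible for the original one. The total flow time is at most $\lp+O(n^{4/3}\log^{2/3}n)$, so we again obtain an $O(n^{1/3}\log^{2/3}n)$-approximation.

\end{document}
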